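\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\jsr}{\boldsymbol{\rho}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}

\title{The exact margin of periodic stability that implies uniform exponential
stability of H\"older linear cocycles over Markovian shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(\eps_n)$ be a nonincreasing sequence in $(0,1)$. We call a linear cocycle
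periodically stable with margin $(\eps_n)$ if its spectral radius over each orbit of
period $n$ is at most $1-\eps_n$. We prove two statements.
\begin{enumerate}
\item[(1)] If $\sum_n 1/(n\log(1/\eps_n))=\infty$, then every H\"older matrix cocycle
over a subshift of finite type with this margin is uniformly exponentially stable. This
covers Markovian jump linear systems. It extends to linear ODEs with H\"older
coefficients driven by a flow on a hyperbolic basic set.
\item[(2)] If the series converges, the implication fails for a scalar H\"older cocycle
over the full shift on two symbols.
\end{enumerate}
The proof also shows that the Gel'fand--Berger--Wang formula converges faster than any
power of the period for every H\"older matrix cocycle over a subshift of finite type.
No invertibility, irreducibility or fibre bunching is assumed.

\medskip\noindent\textit{Keywords:} Markovian jump linear system; linear cocycle;
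complete periodic stability; joint spectral radius; mutual information.

\noindent\textit{MSC:} 37H15, 37B10, 93D23, 15A18.
\end{abstract}

\section{Introduction}

This paper determines how fast the periodic spectral radii of a H\"older linear cocycle
may approach $1$ while still forcing uniform exponential stability. The tools are the
multiplicative ergodic theorem, block entropy, and a decomposition of flows on a graph
into short cycles.

We write $|\cdot|$ for the Euclidean norm on $\R^d$, $\|\cdot\|$ for the operator norm,
and $\rho(G)$ for the spectral radius of a matrix $G$. Periods need not be least periods.

\subsection{Linear cocycles driven by a Markovian shift}

Fix $\mathbb{A}\in\{0,1\}^{K\times K}$ such that
\[
\Sigma=\{x\in\{1,\dots,K\}^{\Z}:\ \mathbb{A}_{x_jx_{j+1}}=1\text{ for all }j\}
\]
is nonempty, and let $\theta$ be the left shift on $\Sigma$. A map
$A\colon\Sigma\to\R^{d\times d}$ is \emph{H\"older} if there are $C_H,\alpha>0$ with
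\begin{equation}\label{holder}
\|A(x)-A(y)\|\le C_He^{-\alpha m}\quad\text{whenever }x_j=y_j\text{ for }|j|<m.
\end{equation}
It generates the cocycle $\cA(n,x)=A(\theta^{n-1}x)\cdots A(x)$, whose \emph{joint
spectral radius} is
\[
\jsr(A)=\lim_{n\to\infty}\max_{x\in\Sigma}\|\cA(n,x)\|^{1/n}.
\]
The cocycle is \emph{uniformly exponentially stable} if $\|\cA(n,x)\|\le C\gamma^n$ for
some $C>0$, $\gamma<1$ and all $n,x$; that is, if $\jsr(A)<1$. Gel'fand's formula gives
\begin{equation}\label{trivial}
\rho(\cA(n,p))\le\jsr(A)^n\quad\text{whenever }\theta^np=p.
\end{equation}
When $A(x)=A_{x_0}$ for given matrices $A_1,\dots,A_K$, we have a Markovian jump linear
system (MJLS). One-sided switching laws lead to the same notion of stability, because each
of them extends to the left once its first $K$ symbols are deleted.

Dai \cite{Dai} proved that an MJLS is uniformly exponentially stable exactly when its
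periodic products are stable and remain so under small perturbations of the matrices. In
his proof, robustness supplies an exponential bound $\rho(\cA(n,p))\le\gamma^n$. He also
considered the weaker bound $\rho(\cA(n,p))\le\gamma<1$, called \emph{complete periodic
stability}. By an example over a family of circle rotations, he showed that it is not
sufficient for general continuous cocycles \cite[Theorem~4.1]{Dai}. The bare condition
$\rho(\cA(n,p))<1$ is insufficient even for pairs of matrices \cite{BM}. This leaves a
wide range of conditions in between, and we ask where sufficiency ends.

\subsubsection{Periodic stability with a margin}

\begin{defn}
A \emph{margin} is a nonincreasing sequence $(\eps_n)_{n\ge1}$ in $(0,1)$. We call $A$
\emph{periodically stable with margin} $(\eps_n)$ if
\[
\rho(\cA(n,p))\le1-\eps_n\quad\text{whenever }n\ge1\text{ and }\theta^np=p.
\]
\end{defn}

Constant margins give complete periodic stability. Our main result is the following.

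\begin{theorem}\label{main}
Let $(\eps_n)$ be a margin, and consider the condition
\begin{equation}\label{div}
\sum_{n=1}^\infty\frac1{n\log(1/\eps_n)}=\infty.
\end{equation}
\begin{enumerate}
\item[\rm(1)] Suppose that \eqref{div} holds. Then for every $\mathbb{A}$ and $d$, each
H\"older map $A\colon\Sigma\to\R^{d\times d}$ that is periodically stable with margin
$(\eps_n)$ is uniformly exponentially stable.
\item[\rm(2)] Suppose that \eqref{div} fails. Then some H\"older function
$A\colon\{0,1\}^{\Z}\to(0,1]$ is periodically stable with margin $(\eps_n)$ and is not
uniformly exponentially stable.
\end{enumerate}
\end{theorem}

For example, a margin equal to $n^{-\log\log n}$ for large $n$ forces stability. A margin
equal to $n^{-(\log\log n)^{1.01}}$ for large $n$ does not.

Here is what earlier work gives. For general H\"older cocycles, the periodic approximation
theorem of Kalinin \cite{Kal} and its noninvertible version \cite{BD} show that the
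exponential bound $\gamma^n$ suffices. For bounded sets of matrices under unconstrained
switching, a constant margin suffices; see Shih, Wu and Pang \cite{SWP} and Breuillard
\cite[Theorem~2]{Bre}. Related criteria for finite Markov chains are in \cite{DHH}.
Polynomial margins suffice whenever periodic orbits approximate $\jsr(A)$ faster than any
power of the period. Such approximation was proved
\begin{itemize}
\item by Bressaud and Quas \cite{BQ} for positive scalar cocycles;
\item by Morris \cite{Mor10} for finite sets of matrices, to which an MJLS reduces by
Kozyakin's construction \cite{Koz};
\item by Bochi and Garibaldi \cite{BG} for invertible H\"older cocycles that are
fibre-bunched and satisfy a hypothesis of irreducibility type.
\end{itemize}
To our knowledge, part (1) is new for general H\"older cocycles even when the margin is
constant, and the criterion \eqref{div} is new even for MJLS and for $d=1$.

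The H\"older hypothesis cannot be replaced by any weaker modulus of continuity.

\begin{theorem}\label{modulus}
Let $\omega\colon\{0,1,2,\dots\}\to(0,1)$ be nonincreasing, with $\omega(m)\to0$ and
$\liminf_m m^{-1}\log(1/\omega(m))=0$. Then there is a function
$A\colon\{0,1\}^{\Z}\to(0,1]$, with $|A(x)-A(y)|\le\omega(m)$ whenever $x_j=y_j$ for
$|j|<m$, that is periodically stable with a margin satisfying \eqref{div} and is not
uniformly exponentially stable.
\end{theorem}

\subsubsection{A quantitative Gel'fand--Berger--Wang formula}

For an invariant probability measure $\mu$ on $\Sigma$, let $H_N$ be the Shannon entropy
of the word $x_0\cdots x_{N-1}$. Put
\[
I_N(\mu)=2H_N-H_{2N}\ge0.
\]
This is the mutual information of two adjacent words of length $N$. Since $H_N/N$
converges and $I_N/(2N)=H_N/N-H_{2N}/(2N)$, we have
\begin{equation}\label{info}
I_N(\mu)=o(N),\qquad\sum_{j\ge0}2^{-j-1}I_{2^j}(\mu)\le\log K.
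\end{equation}
Theorem~\ref{main}(1) will follow from the second relation in \eqref{info} and the next
result.

\begin{theorem}\label{key}
Let $A\colon\Sigma\to\R^{d\times d}$ be H\"older with $\jsr(A)>0$. There are an ergodic
measure $\mu$ and constants $c,C>0$ such that, for every sufficiently large $m$, some
periodic point $p$ of period $k$ satisfies
\[
k\le Cm^3\exp\big(10\,I_{2m}(\mu)\big)\quad\text{and}\quad
\rho(\cA(k,p))\ge(1-e^{-cm})\,\jsr(A)^k.
\]
\end{theorem}

The first relation in \eqref{info} extends the approximation theorems of
\cite{BQ,Mor10,BG} to all H\"older cocycles over subshifts of finite type.

\begin{cor}\label{rate}
For every H\"older map $A\colon\Sigma\to\R^{d\times d}$ and every $\tau>0$,
\[
\jsr(A)-\max_{k\le n}\ \max_{\theta^kp=p}\rho(\cA(k,p))^{1/k}=O(n^{-\tau})
\quad\text{as }n\to\infty.
\]
\end{cor}

\begin{proof}
By \eqref{trivial} the left side is nonnegative, and we may assume $\jsr(A)>0$. Take
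$m=\lceil(\tau/c)\log n\rceil$ in Theorem~\ref{key}. For large $n$ we get
$k\le e^{o(m)}\le n$ and $\rho(\cA(k,p))^{1/k}\ge(1-n^{-\tau})\jsr(A)$.
\end{proof}

As a bound for all large $n$, this rate is already sharp for $d=1$ \cite{BQ}.
Theorem~\ref{main} can go beyond polynomial margins because a stability criterion needs
good periodic orbits only along some sequence of scales.

\subsubsection{Outline of the proof of Theorem~\ref{key}}

The proofs in \cite{Mor10,BG} use an extremal norm to produce a dominated splitting over a
compact invariant set. We have no such structure. We work with the measurable Oseledets
splitting of a measure of maximal exponent, and with a set $P$ of large measure on which
that splitting is uniformly controlled.

Section~\ref{sec2} shows that orbit segments with both ends in $P$ can be glued
cyclically. If consecutive ends share a word of length $2m$, each joint changes our lower
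bound for the spectral radius by an exponentially small relative amount. These segments
define a flow on the graph of words of length $2m$. Section~\ref{sec3} shows that half of
this flow runs through cycles whose length is controlled by $I_{2m}$. No cycle can grow
faster than $\jsr(A)$ allows, while the flow as a whole has maximal growth. Hence one of
the short cycles has almost maximal growth. The counterexamples are built in
Section~\ref{sec4}.

\subsection{Random linear ordinary differential equations}

Let $\varphi_t$ be a $C^2$ flow on a compact manifold. Let $W$ be a hyperbolic basic set,
that is, a compact, locally maximal, transitive hyperbolic set without equilibria. For
$X\colon W\to\R^{d\times d}$, let $\cX(t,w)$ be the fundamental solution of
$\dot v=X(\varphi_tw)v$ with $\cX(0,w)=\mathrm{Id}$. In this setting a margin can take the
place of the robustness assumed in \cite[Theorem~1.8]{Dai}.

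\begin{theorem}\label{ode}
Let $X$ be H\"older on the hyperbolic basic set $W$, and let $(\eps_n)$ be a margin
satisfying \eqref{div}. Suppose that $\rho(\cX(\tau,w))\le1-\eps_{\lceil\tau\rceil}$
whenever $w\in W$, $\tau>0$ and $\varphi_\tau w=w$. Then there are $C>0$ and $\gamma<1$
such that $\|\cX(t,w)\|\le C\gamma^t$ for all $t\ge0$ and $w\in W$.
\end{theorem}

\subsection{Continuous cocycles}

Dai \cite[Remark~4.2]{Dai} observes that his counterexample does not meet a stronger
condition, in which the length of the product need not be a period of the base point. Our
method shows that this stronger condition suffices for merely continuous cocycles.

\begin{prop}\label{cont}
Let $T$ be a continuous map of a compact metric space $W$ whose periodic points are dense
in its nonwandering set. Let $A\colon W\to\R^{d\times d}$ be continuous. Suppose that there
are $\gamma<1$ and $n_0$ such that $\rho(A(T^{n-1}p)\cdots A(p))\le\gamma$ for all periodic
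points $p$ and all $n\ge n_0$. Then the cocycle is uniformly exponentially stable.
\end{prop}

Theorem~\ref{ode} and Proposition~\ref{cont} are proved in Section~\ref{sec5}.

\subsection{An open question}

The function in Theorem~\ref{main}(2) depends on infinitely many coordinates. For MJLS we
therefore prove only that \eqref{div} is sufficient.

\begin{question}
If \eqref{div} fails, is there an MJLS that is periodically stable with margin $(\eps_n)$
and is not uniformly exponentially stable?
\end{question}

\section{Gluing orbit segments of maximal growth}\label{sec2}

\subsection{Reduction to a simple zero exponent}\label{sec21}

In this subsection $\theta$ may be any homeomorphism of a compact metric space, and $A$
any continuous map with $\jsr(A)>0$. Dividing $A$ by a constant, we assume $\jsr(A)=1$.

The number $\log\jsr(A)$ is the maximum of the top Lyapunov exponent over ergodic measures
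\cite[Appendix~A]{Mor13}. Fix an ergodic $\mu$ with top exponent $0$, and let $s$ be the
multiplicity of this exponent. The exterior power $\bigwedge^sA$ has top exponent $0$ at
$\mu$ with multiplicity one. It is H\"older if $A$ is. Since
$\|\bigwedge^sG\|\le\|G\|^s$, its joint spectral radius is $1$. Since
$\rho(\bigwedge^sG)\le\rho(G)^s$, a bound $\rho(\bigwedge^sG)\ge1-\delta$ with
$0<\delta<1$ implies $\rho(G)\ge1-\delta$. So we may replace $A$ by $\bigwedge^sA$ and
assume that
\begin{equation}\label{normal}
\jsr(A)=1,\quad\text{and the top exponent of }A\text{ at }\mu\text{ is }0\text{ and simple.}
\end{equation}

We use the multiplicative ergodic theorem of Froyland, Lloyd and Quas \cite{FLQ}, which
allows singular matrices over an invertible base. On an invariant set of full measure it
gives a measurable splitting $\R^d=E(x)\oplus F(x)$ with
\[
\dim E(x)=1,\qquad A(x)E(x)=E(\theta x),\qquad A(x)F(x)\subset F(\theta x).
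\]
Nonzero vectors of $E(x)$ have exponent $0$. Those of $F(x)$ have exponents less than
$-\chi$, for a constant $\chi>0$.

Choose a measurable unit vector $e(x)\in E(x)$. Write $v=\zeta_x(v)e(x)+Q(x)v$ with
$Q(x)v\in F(x)$. Put
\[
\psi(x)=\log|A(x)e(x)|,\qquad S_n(x)=\sum_{j=0}^{n-1}\psi(\theta^jx)=\log|\cA(n,x)e(x)|.
\]
The function $\psi$ is bounded above and $S_n/n\to0$ almost everywhere. By Birkhoff's
theorem, $\psi$ is integrable and $\int\psi\,d\mu=0$.

Let $B=e^{-\psi}A$, and let $\cB(n,x)=e^{-S_n(x)}\cA(n,x)$ be its cocycle. Then
$\cB(n,x)e(x)=\pm e(\theta^nx)$, and
\[
D(x)=\|\zeta_x\|+\sup_{n\ge0}e^{\chi n}\|\cB(n,x)Q(x)\|
\]
belongs to $[1,\infty)$ almost everywhere. Write $e\otimes\zeta$ for the map
$v\mapsto\zeta(v)e$. With the appropriate sign, we have
\begin{equation}\label{rankone}
\|\cB(n,x)\|\le D(x),\qquad
\|\cB(n,x)\mp e(\theta^nx)\otimes\zeta_x\|\le D(x)e^{-\chi n}.
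\end{equation}

\begin{lemma}\label{tempered}
For almost every $x$, $\frac1n\log D(\theta^nx)\to0$ as $n\to\pm\infty$.
\end{lemma}

\begin{proof}
We have $\zeta_x=\pm\zeta_{\theta x}\circ B(x)$ and $\|Q(x)\|\le2\|\zeta_x\|$. For $n\ge1$
we also have $\cB(n,x)Q(x)=\cB(n-1,\theta x)Q(\theta x)B(x)$. Hence
$D(x)\le3e^{\chi}\|B(x)\|D(\theta x)$. So $g=\log D-\log D\circ\theta$ is bounded above by
an integrable function, and its Birkhoff averages converge almost everywhere to
$\int g\,d\mu\in[-\infty,\infty)$. These averages equal $(\log D-\log D\circ\theta^n)/n$,
which tends to $0$ in measure. Thus $g$ is integrable with integral $0$. Birkhoff's theorem
for $\theta$ and $\theta^{-1}$ gives the claim.
\end{proof}

\begin{lemma}\label{kac}
Let $\mu(P)>0$ and $N\ge1$. For $x\in P$, let $t(x)$ be the least positive multiple of $N$
with $\theta^{t(x)}x\in P$. Then $x\mapsto\theta^{t(x)}x$ preserves $\mu|_P$, and
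\[
\int_Pt\,d\mu\le N,\qquad\int_PS_{t(x)}(x)\,d\mu(x)=0.
\]
\end{lemma}

\begin{proof}
The map is the first return map of $\theta^N$ to $P$, so it preserves $\mu|_P$. Let
$Y=\bigcup_{i\in\Z}\theta^{Ni}P$. Kac's formula says that
$\int_P\sum_{0\le i<t/N}g\circ\theta^{Ni}\,d\mu=\int_Yg\,d\mu$ for integrable $g$. Taking
$g=N$ gives the first estimate. Now take $g=S_N$. Its Birkhoff averages under $\theta^N$
tend to $0$ almost everywhere, and $Y$ is $\theta^N$-invariant. Hence $\int_YS_N\,d\mu=0$.
\end{proof}

The next lemma is a cyclic version of the cone argument in \cite[Section~2.1.3]{Dai},
which is credited there to Morris.

\begin{lemma}\label{cone}
For $i\in\Z/\ell\Z$, let $e_i$ be a unit vector and $\zeta_i$ a linear functional with
$\zeta_i(e_i)=1$ and $\|\zeta_i\|\le C_0$. Suppose that
$\|G_i\mp e_{i+1}\otimes\zeta_i\|\le\eta\le1/(6C_0)$, where the sign may depend on $i$.
Then $\rho(G_\ell\cdots G_1)\ge(1-2C_0\eta)^\ell$.
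\end{lemma}

\begin{proof}
If $|v|\le2|\zeta_i(v)|$, then
\[
|G_iv|\le(1+2\eta)|\zeta_i(v)|,\qquad
|\zeta_{i+1}(G_iv)|\ge(1-2C_0\eta)|\zeta_i(v)|.
\]
As $C_0\ge1$, it follows that $|G_iv|\le2|\zeta_{i+1}(G_iv)|$. Start with $v=e_1$, iterate
around the cycle, and apply Gel'fand's formula.
\end{proof}

\subsection{Uniform estimates on a set of large measure}

From here to the end of Section~\ref{sec3}, $\theta$ is the shift on $\Sigma$ and $A$
satisfies \eqref{holder}. Until Theorem~\ref{key} is proved we also keep \eqref{normal}.

Put $\beta=\min\{\alpha,\chi\}/4$. By Lemma~\ref{tempered} and Birkhoff's theorem, there
are $C_0\ge1$ and a set $P$ with $\mu(P)\ge0.99$ such that every $x\in P$ satisfies
\begin{equation}\label{pesin}
\begin{gathered}
D(\theta^jx)\le C_0e^{\beta|j|},\qquad e^{-\psi(\theta^jx)}\le C_0e^{\beta|j|}
\qquad(j\in\Z),\\
|S_j(\theta^{-j}x)|\le\log C_0+\beta j\qquad(j\ge0).
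\end{gathered}
\end{equation}
The set $P$ is now fixed. Below, $C$ denotes constants independent of $m$. Let
\[
w_m(x)=x_{-m}\cdots x_{m-1}.
\]

The first estimate is the H\"older continuity of $E$ on $P$. Results of this kind go back
to Brin; see \cite{DF} for singular matrices. We include the short proof.

\begin{lemma}\label{brin}
There is $c_1>0$ such that $\min_\pm|e(x)\pm e(y)|\le Ce^{-c_1m}$ whenever $x,y\in P$ and
$w_m(x)=w_m(y)$.
\end{lemma}

\begin{proof}
Let $M\ge1$ be a bound for $\|A\|$. For $0\le j\le m$, put $x'=\theta^{-j}x$ and
$y'=\theta^{-j}y$. By \eqref{holder},
\[
\|\cA(j,x')-\cA(j,y')\|\le jM^jC_He^{-\alpha(m-j)}.
\]
The vector $\cA(j,x')e(x')$ lies in $E(x)$ and has length at least $C_0^{-1}e^{-\beta j}$.
By \eqref{rankone} and \eqref{pesin}, the vector $\cA(j,y')e(x')$ is within
$C_0^2e^{(2\beta-\chi)j}$ of $E(y)$. Therefore
\[
\operatorname{dist}(e(x),E(y))\le
C_0^3e^{-\chi j/4}+C_0e^{\beta j}jM^jC_He^{-\alpha(m-j)}.
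\]
Take $j=\lfloor\sigma m\rfloor$ for a small fixed $\sigma>0$. Both terms are then
exponentially small in $m$.
\end{proof}

The second estimate uses an adapted norm, as in \cite{Kal}. Its error is relative to the
actual growth $e^{S_t(x)}$ and does not depend on the length $t$.

\begin{lemma}\label{shadow}
Let $x$ and $\theta^tx$ belong to $P$, where $t\ge1$. Let $y\in\Sigma$ satisfy $y_j=x_j$
for $-m\le j<t+m$. Then
\[
\|e^{-S_t(x)}\cA(t,y)-\cB(t,x)\|\le Ce^{-\alpha m}.
\]
\end{lemma}

\begin{proof}
Put $|v|_j=\sup_{n\ge0}|\cB(n,\theta^jx)v|$. Then $|v|\le|v|_j\le D(\theta^jx)|v|$, and
$B(\theta^jx)$ has norm at most $1$ from $|\cdot|_j$ to $|\cdot|_{j+1}$. For $0\le j<t$,
let $\delta_j$ be the norm of
\[
e^{-\psi(\theta^jx)}A(\theta^jy)-B(\theta^jx)
\]
between the same two spaces, and let $r_j=\min\{j,t-j\}$. Use \eqref{holder}, and apply
\eqref{pesin} at whichever of $x$ and $\theta^tx$ is nearer in time. This gives
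\[
\delta_j\le C_0^2e^{\beta(2r_j+1)}C_He^{-\alpha(m+r_j)}\le Ce^{-\alpha m}e^{-\alpha r_j/2}.
\]
Hence $\sum_j\delta_j\le Ce^{-\alpha m}$. Expanding the product shows that the difference
in the statement has norm at most $\prod_j(1+\delta_j)-1\le Ce^{-\alpha m}$ from
$|\cdot|_0$ to $|\cdot|_t$. Returning to the Euclidean norm costs at most the factor
$D(x)\le C_0$.
\end{proof}

\subsection{The spectral radius over a chain}

An \emph{$m$-chain} of $\ell$ segments is a family $(x^i,t_i)_{i\in\Z/\ell\Z}$ with
\[
x^i\in P,\qquad\theta^{t_i}x^i\in P,\qquad t_i\ge2m,\qquad
w_m(\theta^{t_i}x^i)=w_m(x^{i+1}).
\]
Concatenate the words $x^i_0\cdots x^i_{t_i-1}$ for $i=1,\dots,\ell$, and repeat the result
periodically. This gives a sequence $p$ of period $k=\sum_it_i$. Let
$k_i=t_1+\dots+t_{i-1}$. Then $\theta^{k_i}p$ agrees with $x^i$ at the positions
$-m\le j<t_i+m$. In particular $p\in\Sigma$.

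\begin{lemma}\label{chain}
There is $c_0>0$ such that, for all large $m$, every $m$-chain satisfies
\[
\log\rho(\cA(k,p))\ge\sum_{i=1}^\ell S_{t_i}(x^i)-\ell e^{-c_0m}.
\]
\end{lemma}

\begin{proof}
Let $G_i=e^{-S_{t_i}(x^i)}\cA(t_i,\theta^{k_i}p)$ and $c_2=\min\{\alpha,\chi,c_1\}$.
Lemma~\ref{shadow}, then \eqref{rankone}, then Lemma~\ref{brin} give
\[
\|G_i\mp e(x^{i+1})\otimes\zeta_{x^i}\|\le Ce^{-c_2m}.
\]
Since $\|\zeta_{x^i}\|\le C_0$, Lemma~\ref{cone} applies for large $m$. It proves the claim
with $c_0=c_2/2$.
\end{proof}

\section{A divergent margin implies uniform stability}\label{sec3}

\subsection{Short cycles in a circulation}

Let $V$ be a finite nonempty set and $f\colon V\times V\to[0,\infty)$. The \emph{edges} of
$f$ are the pairs at which it is positive. The \emph{mass} of a set of pairs is the sum of
$f$ over it. A \emph{cycle} is a directed cycle without repeated vertices, and a loop is a
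cycle of length one. We call $f$ a \emph{circulation} if $\sum_vf(u,v)=\sum_vf(v,u)$ for
every $u$.

A nonzero circulation has a cycle $\Gamma$ among its edges. Subtracting the largest
possible multiple of the indicator $\mathbf{1}_\Gamma$ leaves a circulation with fewer
edges. So every circulation is a finite sum $\sum_\Gamma a_\Gamma\mathbf{1}_\Gamma$ with
$a_\Gamma>0$, and its total mass is $\sum_\Gamma a_\Gamma|\Gamma|$.

Put $\Lambda=\log(2|V|)$. The following lemma is a form of the known bound for feedback arc
sets obtained by growing balls; see Leighton and Rao \cite{LR} and Seymour \cite{Sey}.

\begin{lemma}\label{order}
Let $f$ have total mass at most $1$ and no cycle of length at most $2r$, where $r\ge\Lambda$
is an integer. Then $V$ has a linear order in which the backward edges have mass at most
$14\Lambda^2/r$.
\end{lemma}

\begin{proof}
For $U\subset V$ put $\vol U=\sum_{u,v\in U}f(u,v)+|U|/|V|$. Let
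$\kappa=e^{\Lambda/r}-1\le2\Lambda/r$. We prove by induction on $|U|$ that each nonempty
$U$ has an order in which the backward edges inside $U$ have mass at most
\begin{equation}\label{ind}
\kappa\,\vol U\cdot\log_{4/3}(|V|\vol U).
\end{equation}
Since $\vol V\le2$ and $4/\log(4/3)<14$, the case $U=V$ proves the lemma.

There are no loops, so the case $|U|=1$ is clear. Let $|U|\ge2$ and $v\in U$. Let $U_j$ be
the set of vertices reachable from $v$ in at most $j$ steps inside $U$. We have
$\vol U_0=1/|V|$ and $\vol U_r\le2$. So $\vol U_{j+1}\le(1+\kappa)\vol U_j$ for some $j<r$.
Put $U^+=U_j$. The edges from $U^+$ to $U\setminus U^+$ lie inside $U_{j+1}$ and not inside
$U_j$, so their mass is at most $\kappa\vol U^+$. Reversing all edges gives in the same way
a set $U^-$ such that the edges from $U\setminus U^-$ to $U^-$ have mass at most
$\kappa\vol U^-$.

As there is no cycle of length at most $2r$, we have $U^+\cap U^-=\{v\}$. Hence
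\[
\vol U^++\vol U^-\le\vol U+1/|V|\le\tfrac32\vol U.
\]
One of the two sets, say $U'$, has $\vol U'\le\frac34\vol U$, and so is a proper subset of
$U$. Order $U'$ and $U\setminus U'$ by induction. Place $U'$ last if it is $U^+$, and first
otherwise. The backward edges between the two parts have mass at most $\kappa\vol U'$. Now
\eqref{ind} follows from
\[
1+\log_{4/3}(|V|\vol U')\le\log_{4/3}(|V|\vol U)
\quad\text{and}\quad
\vol U'+\vol(U\setminus U')\le\vol U.\qedhere
\]
\end{proof}

Huang, Ma, Shapira, Sudakov and Yuster \cite{HMSSY} used feedback arc sets to find short
cycles in dense Eulerian digraphs. We need a weighted version of their idea that tolerates
an exceptional part of fixed mass.

\begin{lemma}\label{short}
Let $f$ be a circulation of mass $1$, let $q$ be a probability vector on $V$, and let
$\Delta\ge1$. Suppose that
\begin{equation}\label{spread}
\sum_{u,v}\big(f(u,v)-\Delta q(u)q(v)\big)^+\le\tfrac14.
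\end{equation}
Put $L=5000\Delta\Lambda^2$. Then there is a decomposition
$f=\sum_\Gamma a_\Gamma\mathbf{1}_\Gamma$ with
$\sum_{|\Gamma|\le L}a_\Gamma|\Gamma|\ge\frac12$.
\end{lemma}

\begin{proof}
Let $r=\lceil2000\Delta\Lambda^2\rceil$, so that $r\ge\Lambda$ and $2r\le L$. Subtract
cycles of length at most $2r$ as above until none is left. The remainder $f'\le f$ is a
circulation, and it is enough to show that its mass is at most $\frac12$.

Order $V$ by Lemma~\ref{order} applied to $f'$. The backward edges of $f'$ have mass
$b\le0.007/\Delta$. Going from left to right, split $V$ into intervals. Take each interval
as long as possible subject to being a single vertex or having $q$-measure at most
$1/(8\Delta)$. Two consecutive intervals together have $q$-measure greater than
$1/(8\Delta)$. So there are at most $16\Delta$ cuts between intervals.

Since $f'$ is a circulation, its forward mass across each cut equals its backward mass
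across that cut, which is at most $b$. Thus the edges joining different intervals have mass
at most $16\Delta b+b\le17\Delta b<\frac18$.

The pairs of distinct vertices lying in a common interval have $(q\times q)$-measure at
most $1/(8\Delta)$. By \eqref{spread}, their $f'$-mass is at most $\frac14+\frac18$.
Finally, $f'$ has no loops. Its total mass is therefore at most $\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{key}}

Let $m$ be large. Put $N=2m$, $\delta=e^{-c_0m}$ and $I=I_N(\mu)$. Let $t(x)$ be as in
Lemma~\ref{kac} for our set $P$, and let $\nu=\mu(\,\cdot\mid P)$. On the set
$V=\{1,\dots,K\}^N$ define
\[
f(u,v)=\nu\{x:\ w_m(x)=u,\ w_m(\theta^{t(x)}x)=v\},\qquad
q(u)=\mu\{x:\ w_m(x)=u\}.
\]
By Lemma~\ref{kac}, $f$ is a circulation of mass $1$.

\medskip\noindent\emph{Step 1: verification of \eqref{spread}.}
Put $q_2(u,v)=\mu\{w_m=u,\ w_m\circ\theta^N=v\}$. For almost every $x$, define
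\[
\iota(x)=\log\frac{q_2(u,v)}{q(u)q(v)},\quad\text{where }u=w_m(x),\ v=w_m(\theta^Nx).
\]
The words $u$ and $v$ are adjacent in $x$, so $\int\iota\,d\mu=I$. Also
$\int\iota^-\,d\mu\le\int e^{-\iota}\,d\mu\le1$. Hence $\int\iota^+\,d\mu\le I+1$, and
Markov's inequality gives $\mu\{\iota>10(I+1)\}\le0.1$. Let
\[
P'=\{x\in P:\ \theta^Nx\in P,\ \iota(x)\le10(I+1)\}.
\]
Then $\nu(P\setminus P')\le0.11/0.99<\frac14$. On $P'$ we have $t=N$, so the contribution
of $P'$ to $f(u,v)$ is at most $2e^{10(I+1)}q(u)q(v)$. Thus \eqref{spread} holds with
$\Delta=2e^{10(I+1)}$. Lemma~\ref{short} gives a decomposition
$f=\sum_\Gamma a_\Gamma\mathbf{1}_\Gamma$ in which at least half of the mass lies on cycles
of length at most $L$, where
\begin{equation}\label{L}
L\le Cm^2e^{10I}.
\end{equation}

\medskip\noindent\emph{Step 2: the cost of a cycle.}
For $x\in P$ define the cost $g(x)=\delta\,t(x)-S_{t(x)}(x)$. Lemma~\ref{kac} gives
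$\int g\,d\nu\le2N\delta$. For each edge $(u,v)$ of $f$, choose a point $x^{uv}$ in the set
defining $f(u,v)$ at which $g$ is at most its mean over that set. For a cycle $\Gamma$, put
$g(\Gamma)=\sum_{(u,v)\in\Gamma}g(x^{uv})$. Then
\begin{equation}\label{total}
\sum_\Gamma a_\Gamma\,g(\Gamma)=\sum_{u,v}f(u,v)\,g(x^{uv})\le2N\delta.
\end{equation}

The segments $(x^{uv},t(x^{uv}))$ along $\Gamma$ form an $m$-chain. Let $p_\Gamma$ be its
periodic point, $k_\Gamma\ge2|\Gamma|$ its total length, and
$\rho_\Gamma=\rho(\cA(k_\Gamma,p_\Gamma))$. Lemma~\ref{chain} says that
$\log\rho_\Gamma\ge\delta k_\Gamma-g(\Gamma)-\delta|\Gamma|$. Hence
\begin{equation}\label{cost}
g(\Gamma)\ge\tfrac12\delta k_\Gamma+\log(1/\rho_\Gamma).
\end{equation}
Both terms on the right are nonnegative, because $\rho_\Gamma\le1$ by \eqref{trivial} and
\eqref{normal}.

\medskip\noindent\emph{Step 3: choice of a cycle.}
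All cycles have nonnegative cost, so we may discard from the left side of \eqref{total}
those with $|\Gamma|>L$. The remaining cycles satisfy $\sum a_\Gamma|\Gamma|\ge\frac12$. So
one of them has
\[
g(\Gamma)\le4N\delta|\Gamma|\le4NL\delta.
\]
For this cycle, \eqref{cost} yields
\[
k_\Gamma\le8NL,\qquad\rho_\Gamma\ge e^{-4NL\delta}\ge1-4NL\delta.
\]
By \eqref{L}, $k_\Gamma\le Cm^3e^{10I}$. By \eqref{info}, $NL\le e^{o(m)}$, so
$4NL\delta\le e^{-c_0m/2}$ for large $m$. This proves Theorem~\ref{key} with $c=c_0/2$.
\qed

\subsection{Proof of Theorem~\ref{main}(1)}

Suppose that $A$ is H\"older and periodically stable with margin $(\eps_n)$, and that
$\jsr(A)\ge1$. We show that the series in \eqref{div} converges. Put
$u(n)=\log(1/\eps_n)$; this sequence is positive and nondecreasing.

Apply Theorem~\ref{key} with $m=2^j$ for all $j\ge j_0$, where $j_0$ is large. Let
\[
n_j=\big\lceil C\,8^j\exp\big(10\,I_{2^{j+1}}(\mu)\big)\big\rceil.
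\]
By \eqref{info}, $\sum_j2^{-j}\log n_j<\infty$. The theorem gives a periodic point $p$ of
period $k\le n_j$ with
\[
1-e^{-c2^j}\le\rho(\cA(k,p))\le1-\eps_k\le1-\eps_{n_j}.
\]
Thus $u(n_j)\ge c2^j$. In particular $(n_j)$ is unbounded.

Given $n>n_{j_0}$, let $j>j_0$ be the least index with $n\le n_j$. Then $n>n_{j-1}$, so
$u(n)\ge c2^{j-1}$. Therefore
\[
\sum_{n>n_{j_0}}\frac1{n\,u(n)}\le\sum_{j>j_0}\frac1{c2^{j-1}}\sum_{n\le n_j}\frac1n
\le\frac2c\sum_{j>j_0}\frac{1+\log n_j}{2^j}<\infty.
\]
This contradicts \eqref{div}, so $\jsr(A)<1$. \qed

\section{Sharpness of the margin and of the H\"older condition}\label{sec4}

\subsection{A sequence of nested counters}

We need a sequence that short periodic words cannot imitate. Subshifts serving this purpose
appear in \cite{BQ}. To control every scale at once, we use a construction of Toeplitz type
that stores one binary counter at each dyadic scale.

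\begin{lemma}\label{counter}
Let $b_j\ge1$ be integers with $\sum_{j\ge0}b_j2^{-j}<\infty$. There are $j_0$ and
$\xi\in\{0,1\}^{\Z}$ with the following property. For every $j\ge j_0$, each sequence of
period $n\le2^{b_j}$ contains a word of length $2^{j+1}+1$ that does not occur in $\xi$.
\end{lemma}

\begin{proof}
Choose $j_0\ge3$ with $\sum_{j\ge j_0}b_j2^{-j}\le\frac14$. Put $1$ at the positions
congruent to $0$, $1$ or $2$ modulo $2^{j_0}$. Put $0$ at all other odd positions. The
remaining positions form a $2^{j_0}$-periodic set of density at least $\frac14$. However
they are filled, the word $111$ will begin exactly at the multiples of $2^{j_0}$.

For $j=j_0,j_0+1,\dots$ in turn, select $b_j$ residue classes modulo $2^j$ that are still
unfilled. This is possible by the choice of $j_0$. In each block $[i2^j,(i+1)2^j)$, write
the $b_j$ binary digits of $i\bmod2^{b_j}$ at the selected positions. Fill with $0$ all
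positions that are never selected. This defines $\xi$.

We claim that, for $j\ge j_0$, if the words of $\xi$ of length $2^{j+1}$ beginning at $s$
and $s'$ are equal, then
\[
s\equiv s'\pmod{2^{j+b_j}}.
\]
First, $s\equiv s'\pmod{2^j}$. For $j=j_0$ this follows by locating $111$. For $j>j_0$ it
follows from the claim for $j-1$, since $b_{j-1}\ge1$. So the two words contain complete
blocks of length $2^j$ in the same relative position. The indices of these blocks differ by
$(s'-s)/2^j$, and their counters agree. This proves the claim.

Now let $p$ have period $n$, and suppose that all its words of length $2^{j+1}+1$ occur in
$\xi$. By the claim, each word of $p$ of length $2^{j+1}$ determines a residue modulo
$2^{j+b_j}$. This residue increases by one when we move one step along $p$. Hence
$2^{j+b_j}$ divides $n$, and so $n>2^{b_j}$.
\end{proof}

For $x\in\{0,1\}^{\Z}$, let $\lambda(x)$ be the supremum of the $l\ge0$ for which
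$x_0\cdots x_{l-1}$ occurs in $\xi$. Given a nonincreasing
$\omega\colon\{0,1,2,\dots\}\to(0,1)$, put $\omega(\infty)=0$ and
\[
A_\omega(x)=1-\omega(\lambda(x))\in(0,1].
\]
If $x_j=y_j$ for $|j|<m$, then $\lambda(x)$ and $\lambda(y)$ are equal or are both at least
$m$. Hence $|A_\omega(x)-A_\omega(y)|\le\omega(m)$. We have $A_\omega=1$ along the orbit of
$\xi$, so $A_\omega$ is not uniformly exponentially stable. Finally, by
Lemma~\ref{counter},
\begin{equation}\label{loss}
\cA_\omega(n,p)\le1-\omega(2^{j+1})\quad
\text{if }\theta^np=p,\ j\ge j_0\text{ and }n\le2^{b_j}.
\end{equation}
In both applications below $(b_j)$ is unbounded. We write $j(n)$ for the least $j\ge j_0$
with $n\le2^{b_j}$.

\subsection{Proof of Theorem~\ref{main}(2)}

Let $u(n)=\log(1/\eps_n)$. Since \eqref{div} fails, Cauchy condensation gives
$\sum_{i\ge0}1/u(2^i)<\infty$. Put
\[
b_j=1+\#\{i\ge0:\ u(2^i)\le2^j\}.
\]
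These numbers are finite and tend to infinity. They satisfy $u(2^{b_j})>2^j$ and
\[
\sum_{j\ge0}b_j2^{-j}\le2+\sum_{i\ge0}\frac2{u(2^i)}<\infty.
\]
Apply Lemma~\ref{counter}, and take
$\omega(m)=\min\{\eps_1,\exp((2^{j_0+1}-m)/4)\}$. Then $A_\omega$ is H\"older.

Let $n\ge1$ and $j=j(n)$. If $j=j_0$, then $\omega(2^{j+1})=\eps_1\ge\eps_n$. If $j>j_0$,
then $n>2^{b_{j-1}}$, so $u(n)>2^{j-1}$ and
\[
\omega(2^{j+1})\ge\min\{\eps_1,e^{-2^{j-1}}\}\ge\eps_n.
\]
By \eqref{loss}, $A_\omega$ is periodically stable with margin $(\eps_n)$. \qed

\subsection{Proof of Theorem~\ref{modulus}}

Let $v_j=\log(1/\omega(2^{j+1}))$. The hypotheses on $\omega$, including monotonicity, give
$v_j\to\infty$ and $\liminf_j2^{-j}v_j=0$. Choose an infinite set $J$ with
$\sum_{j\in J}2^{-j}v_j<\infty$. Put $b_j=2\lceil v_j\rceil$ for $j\in J$ and $b_j=1$
otherwise, and apply Lemma~\ref{counter}. By \eqref{loss}, $A_\omega$ is periodically
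stable with the margin $\eps_n=\omega(2^{j(n)+1})$.

Let $j\in J$ with $j\ge j_0$. For $n\le2^{b_j}$ we have $\log(1/\eps_n)\le v_j$. Hence
\[
\sum_{2^{b_j/2}<n\le2^{b_j}}\frac1{n\log(1/\eps_n)}\ge\frac{b_j}{4v_j}\ge\frac12.
\]
These ranges of summation go to infinity as $j\to\infty$ in $J$. So \eqref{div} holds. \qed

\section{Other driving systems}\label{sec5}

\subsection{Proof of Theorem~\ref{ode}}

We use Bowen's symbolic coding of a basic set \cite{Bow}; see also \cite[Chapter~9]{PP}.
There are a subshift of finite type $\Sigma$ and H\"older maps $h\colon\Sigma\to W$ and
$r\colon\Sigma\to(0,\infty)$ with $\varphi_{r(x)}h(x)=h(\theta x)$. Moreover, every point
of $W$ equals $\varphi_sh(x)$ for some $x\in\Sigma$ and $0\le s\le r(x)$.

Put $A(x)=\cX(r(x),h(x))$, and let $R\ge\max r$ be an integer. The flow is Lipschitz for
bounded times, so $A$ is H\"older by Gronwall's inequality. If $\theta^np=p$, then $h(p)$
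has period $\tau=\sum_{j<n}r(\theta^jp)\le Rn$, and
\[
\rho(\cA(n,p))=\rho(\cX(\tau,h(p)))\le1-\eps_{Rn}.
\]
By monotonicity, the margin $(\eps_{Rn})_{n\ge1}$ also satisfies \eqref{div}.
Theorem~\ref{main}(1) shows that $A$ is uniformly exponentially stable. Each $\cX(t,w)$ is
the product of a matrix $\cA(n,x)$ with $n\ge t/R-2$ and two fundamental matrices over
times at most $R$. The latter are uniformly bounded, and the theorem follows. \qed

\subsection{Proof of Proposition~\ref{cont}}

Suppose that $\jsr(A)\ge1$. Dividing $A$ by $\jsr(A)$ preserves the hypothesis, and so does
taking an exterior power. Lift an ergodic measure of maximal exponent to the natural
extension $\theta$ of $T$. We are then in the situation of Section~\ref{sec21}, with
\eqref{normal}. By continuity, the assumed bound holds on the whole nonwandering set. So
for almost every $x$ we have $\rho(\cA(n,x))\le\gamma$ for all $n\ge n_0$.

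Fix $C_0$ with $\mu\{D\le C_0\}>0$, and let $\eta>0$ be small. Choose a set
$P\subset\{D\le C_0\}$ of positive measure such that $|e(x)-e(y)|\le\eta$ for all
$x,y\in P$. Choose $N\ge n_0$ with $e^{-\chi N}\le\eta$. By Lemma~\ref{kac}, the points
$x\in P$ with $S_{t(x)}(x)\ge0$ form a set of positive measure. For such $x$ and $t=t(x)$,
\eqref{rankone} gives
\[
\|\cB(t,x)\mp e(x)\otimes\zeta_x\|\le2C_0\eta.
\]
Lemma~\ref{cone} with $\ell=1$ now yields
$\rho(\cA(t,x))\ge\rho(\cB(t,x))\ge1-4C_0^2\eta$. This exceeds $\gamma$ when $\eta$ is
small, a contradiction. \qed

\section{Concluding remarks}

For H\"older cocycles over subshifts of finite type, condition \eqref{div} describes
exactly the margins that force uniform exponential stability. The same threshold governs
positive scalars and arbitrary matrices.

Both halves of Theorem~\ref{main} rest on one constraint. To exclude good periodic orbits
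of period up to about $e^b$ at scale $N$, adjacent words of length $N$ must share
information of order $b$, up to a logarithmic correction. A stationary process on finitely
many symbols can supply this information only if the ratios $b/N$ are summable over the
dyadic scales. The counters of Lemma~\ref{counter} show that summability is also enough.

The constants in Theorem~\ref{key} and Corollary~\ref{rate} depend on the Oseledets
splitting of a measure of maximal exponent. We do not claim that they are effective, or
uniform in $A$.

\end{document}
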